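# Solving Convex Cost Dynamic Lot Sizing Problems in O(n log² n log U) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-item capacitated dynamic lot sizing problem with backorders, integer quantities and no set up costs. The production cost and the inventory cost of every period are arbitrary convex functions, available only through evaluation. Ahuja and Hochbaum give a nearly linear running time when only the production costs are convex, but O(n² log U) when the inventory costs are convex too. Here n is the number of periods and U is the larger of n and the total demand. We show that a deterministic algorithm solves the latter problem exactly in O(n log² n log U) time, counting each evaluation, arithmetic operation and comparison as one step. With this algorithm as a subroutine, we obtain O(n log⁴ n log U) time when the line of periods is replaced by a tree, which includes laminar convex resource allocation. We also obtain $m^{1+o(1)}\log U$ time for integer convex cost flow in any two-terminal series-parallel network with m arcs, where U ≥ m bounds the range of each arc flow. None of these bounds depends on the cost values.

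## 1. Introduction

Storage and shortage costs are often not linear. Stock overflows into increasingly expensive space, and a large backlog does more harm per unit than a small one. This paper asks whether such costs make lot sizing substantially harder than convex production costs do, and shows that they do not.

There are n periods, with nonnegative integer demands $d_t$. We choose integer production amounts $y_t\ge 0$ and integer net inventories $x_t$, each between given bounds, to

$$\text{minimize }\ \sum_{t=1}^n f_t(y_t)+\sum_{t=1}^{n-1}h_t(x_t)\quad\text{subject to}\quad x_{t-1}+y_t-x_t=d_t,\qquad x_0=x_n=0 .$$

A negative $x_t$ is a backorder. The functions $f_t$ and $h_t$ are convex. In particular, $h_t$ may combine any nondecreasing convex holding and backordering costs. This is a flow problem with a *production arc* (0, t) for each period and an *inventory arc* (t, t+1) between consecutive periods. Each arc flow lies in a known interval of length at most $U=\max\{n,\sum_t d_t\}$. We charge unit time for evaluating a cost function, for adding, subtracting or comparing cost values, and for arithmetic on integer quantities.

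Ahuja and Hochbaum [2008] solve the linear cost case in O(n log n) time. They close by stating two extensions: O(n log n log U) time for convex production costs, and O(n² log U) time when all costs are convex. There is a natural reason for the gap. Their method satisfies the periods in order, so each inventory arc changes its marginal cost only a few times. With strictly convex inventory costs, every augmentation changes the marginal cost of every arc on its path.

We reduce this gap to one logarithmic factor, and then treat two larger classes of networks. In a *tree network*, the inventory arcs form an arbitrary tree on n nodes. This class contains *laminar convex resource allocation*: minimize $\sum_{A}\varphi_A(\sum_{i\in A}y_i)$ over nonnegative integer vectors y with a given sum, where A ranges over a laminar family and each $\varphi_A$ is convex. Tree networks are in turn series-parallel. For these two classes, U denotes an upper bound on the number of arcs and on the length of each arc's flow interval.

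| Network (integer flows, all costs convex) | Running time |
|---|---|
| Lot sizing, n periods (Theorem 1) | O(n log² n log U) |
| Tree network, n nodes (Theorem 2) | O(n log⁴ n log U) |
| Series-parallel, m arcs (Theorem 3) | $m\,2^{O(\sqrt{\log m\log\log m})}\log U$ |

To our knowledge, the earlier polynomial bounds in this model are at least quadratic in the size of the network for all three classes. They come from scaling (Minoux [1986], Hochbaum and Shanthikumar [1990]); for the laminar problem see also Moriguchi et al. [2011] and Oki and Sakaue [2023]. Lu and Hochbaum [2022] study the continuous problem on a line as a denoising problem. Their bound is quadratic in n for general convex functions, and better under differentiability and strict convexity assumptions. The almost-linear algorithm of Chen et al. [2022] applies to all networks, but it needs barrier functions and bounded cost values, and it guarantees a small error in the objective. The accuracy needed to identify an exact optimum depends on the cost values.

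Nearly linear bounds were known in two kinds of special cases. In the first, the inventory arcs have bounds but no nonlinear costs (Hochbaum [1994], Vidal et al. [2019]). In the second, the costs are piecewise linear and the time is nearly linear in the number of pieces (Booth and Tarjan [1993], Tseng and Luo [1996], Orlin and Vaidyanathan [2013], Kolmogorov et al. [2016]). Our functions can have on the order of nU pieces in total.

The usual scaling method approximates all costs on a grid of spacing Δ, and can then locate an inventory level only to within O(nΔ). Our starting point is that approximating *only the inventory costs* locates every inventory level to within Δ. Four pieces per inventory arc then suffice at each scale, and the period-by-period method is fast again. The extensions combine this with approximate value functions whose error is measured in units of flow. They borrow heavy paths from Sleator and Tarjan [1983] and slope lists from Booth and Tarjan [1993]. The approximations are related to the rank summaries of Munro and Paterson [1980] and to the sparse value functions of Halman et al. [2009].

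## 2. Coarsening the Cost Functions

### 2.1 Networks and Prices

A *series-parallel network* is either a single arc, directed from its source to its sink, or a composition of two smaller such networks, called its *parts*. A series composition identifies the sink of one part with the source of the other. A parallel composition identifies the two sources and the two sinks. We assume that the compositions forming the input network G are given, and that G has m ≥ 4 arcs. The networks that occur in these compositions are its *subnetworks*, and |H| is the number of arcs of H.

A *through path* of H is a simple path from its source to its sink; it is necessarily directed. By a *cycle* we mean a simple cycle of the underlying undirected graph, with a direction of traversal. Every cycle consists of one through path from each part of some parallel composition.

Arc e has a convex cost $\varphi_e$ whose domain is an integer interval $[l_e,u_e]$. We call $u_e-l_e$ its *width*. Flows may be negative, so the orientation of arcs is no restriction. Let P(H, s) be the problem of sending s units through H at minimum cost, and let $V_H(s)$ be its optimal value. If H has parts A and B, then $V_H=V_A+V_B$ in the series case, and $V_H(s)=\min_a\{V_A(a)+V_B(s-a)\}$ in the parallel case.

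Subtracting a spanning tree solution of the balance equations turns a problem with node demands into P(G, 0). In linear time we can then find a feasible flow, or show that none exists: compute the domains of the $V_H$ from the arcs upward, and split the flow from the top downward. To *center* a problem at a feasible flow $x^0$ is to replace each $\varphi_e(z)$ by $\varphi_e(x^0_e+z)$. The flow value becomes 0 and the zero flow becomes feasible.

A *ladder* is a network in which every composition has a single arc as one of its parts. The order of two parts in series does not affect P(H, s). We may therefore draw a ladder with source 0, a path of inventory arcs on the nodes 1, 2, …, and any number of production arcs from node 0 to each node of the path. The lot sizing network is a ladder.

The *slope* of a function φ with domain [l, u] is $\varphi'(z)=\varphi(z+1)-\varphi(z)$. We set $\varphi'(z)=-\infty$ for z < l and $\varphi'(z)=+\infty$ for z ≥ u. Our algorithms use only slopes and domains. Series composition adds slopes, and parallel composition merges the two sorted lists of slopes. For a finite *price* p, let

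$$I(\varphi,p)=\{z:\ \varphi'(z-1)\le p\le\varphi'(z)\}.$$

This is the nonempty interval of minimizers of φ(z) − pz. For every integer c ≥ 0,

$$\operatorname{dist}(z,I(\varphi,p))\le c\iff \varphi'(z-c-1)\le p\le \varphi'(z+c). \tag{1}$$

We use the standard optimality conditions (Ahuja et al. [1993]). A feasible flow x is optimal if and only if no cycle has negative marginal cost. Equivalently, there are node potentials π whose prices $p_e=\pi(j)-\pi(i)$, for e = (i, j), satisfy $x_e\in I(\varphi_e,p_e)$ on all arcs.

We remove ties by giving every cycle a nonzero weight, a device used for planar graphs by Bourke et al. [2009]. Call *assign*(G, 0), where *assign*(H, a) acts as follows:

- If H is an arc e, it sets $w_e=a$.
- If H has parts A and B in series, it calls *assign*(A, a) and *assign*(B, 0).
- If H has parts A and B in parallel, it calls *assign*(A, a) and *assign*(B, a + |A|).

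By induction, the through paths of H have weights in [a, a + |H| − 1]. Hence through paths in the two parts of a parallel composition have different weights. Replace $\varphi_e(z)$ by the pair $(\varphi_e(z),w_ez)$, and compare pairs lexicographically. An optimum for the pairs is an optimum for the original costs. The optimality conditions rest only on additions and comparisons, so they remain valid.

Whenever we attach a function to a subnetwork H, its slopes will be obtained by copying slopes and by adding them across series compositions. The second component of each finite slope is thus the weight of a through path of H. Consequently no cycle has zero marginal cost, even after subnetworks are replaced by single arcs carrying such functions. *Optimal flows are therefore unique.* Indeed, a cycle leading from one optimum toward another would have positive cost at the first. By convexity, its reversal would have negative cost at the second.

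### 2.2 Proximity

Let $x^*$ be any flow through H, of value $s^*$, and let p be prices derived from potentials. Let x be the optimal flow of value s for some convex costs $\psi_e$, and put $\varepsilon_e=\operatorname{dist}(x^*_e,I(\psi_e,p_e))$. A path or cycle *conforms* to $x-x^*$ if $x_e>x^*_e$ on its forward arcs and $x_e<x^*_e$ on its backward arcs.

Suppose that a conforming cycle has $|x_e-x^*_e|>\varepsilon_e$ on all its arcs. By (1), $\psi_e'(x_e-1)\ge p_e$ on its forward arcs and $\psi'_e(x_e)\le p_e$ on its backward arcs. The signed sum of the prices around a cycle is zero. Removing one unit of this cycle from x is therefore feasible and does not increase the cost, which contradicts uniqueness.

Now decompose $x-x^*$ into conforming unit paths and unit cycles. Each cycle contains an arc with $|x_e-x^*_e|\le\varepsilon_e$, and such an arc lies on at most $\varepsilon_e$ of the cycles. We have shown:

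**Property 1.** *Every cycle conforming to $x-x^*$ contains an arc with $|x_e-x^*_e|\le\varepsilon_e$. Moreover, $x-x^*$ is the sum of $|s-s^*|$ unit through paths, possibly reversed, and at most $\sum_e\varepsilon_e$ unit cycles.*

A *grid* is a set of integers that contains 0 and is unbounded in both directions. Let φ have 0 in its domain. Its *coarsening* ψ on a grid is defined as follows. For consecutive grid points a < b and all a ≤ z < b, set

$$\psi'(z)=\varphi'(b-1)\ \text{ if } a\ge0,\qquad \psi'(z)=\varphi'(a)\ \text{ if } b\le 0 .$$

The function ψ is convex. Its domain contains 0 and is contained in the domain of φ.

If $z\in I(\varphi,p)$ and 0 ≤ a ≤ z < b, then $\psi'(a-1)\le\varphi'(z-1)\le p\le\varphi'(z)\le\psi'(a)$. The case z < 0 is symmetric. This gives:

**Property 2.** *If $z\in I(\varphi,p)$, then rounding z toward zero to a grid point gives an element of $I(\psi,p)$.*

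### 2.3 Reduction to Small Widths

We next apply the scaling idea of Hochbaum and Shanthikumar [1990] with a large step. Suppose that the problem is centered and that its optimum satisfies $|x^*_e|\le D$ on all arcs. Initially D = U. Truncate all domains to [−D, D], which preserves the optimum, and coarsen all costs on the multiples of $\Delta=\lceil D/m^2\rceil$.

In units of Δ, the coarsened problem has widths at most 2m². Its optimum in these units, multiplied by Δ, satisfies the optimality conditions for the coarsened costs. Call this flow x. If Δ = 1, then $x=x^*$. Otherwise apply Properties 1 and 2 with optimal prices for $x^*$. They give $|x_e-x^*_e|\le m\Delta\le 2D/m$. We center at x and repeat with D = mΔ. Hence:

**Property 3.** *The problem reduces to O(log U / log m) problems on the same network with widths at most 2m². Each slope of these problems is available in O(1) time.*

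## 3. Convex Production Costs in O(k log k log R)

Consider a centered problem on a ladder with k ≥ 2 arcs and widths at most R, where R ≥ 2. In this section the production costs are arbitrary convex functions, and each inventory cost has at most four explicitly given linear pieces. The method is that of Ahuja and Hochbaum [2008], combined with scaling. We give the details because we need more general inventory costs than theirs.

At each node of the path, add an uncapacitated artificial production arc with cost M|z|. Here M is a symbolic constant that dominates all other costs. An optimal flow does not use these arcs: since the zero flow is feasible, a conforming cycle through one of them could be canceled at a profit. This section does not use uniqueness.

The algorithm runs in phases, halving a power of two Δ until Δ = 1. Phase Δ finds an optimal flow in multiples of Δ, together with its prices, for the costs $\psi^\Delta_e$ coarsened on the multiples of Δ. When Δ > R, every original arc has coarsened domain {0}, so we can start with zero flow and zero prices.

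```
procedure Phase(Δ);
begin
    move each x_e to the nearest multiple of Δ in I(ψ_e^Δ, p_e);
    for i := 1, 2, ... do
        while node i has a deficit do
            send Δ units along a shortest residual path from 0 to i;
    for i := 1, 2, ... do
        while node i has an excess do
            send Δ units along a shortest residual path from i to 0;
    take the residual distances from node 0 as the new potentials;
end;
```

At the start of the phase, $x_e$ is a multiple of 2Δ in $I(\psi_e^{2\Delta},p_e)$. Thus

$$(\psi_e^{\Delta})'(x_e+2\Delta)\ \ge\ \varphi_e'(x_e+2\Delta)\ \ge\ (\psi_e^{2\Delta})'(x_e)\ \ge\ p_e ,$$

and symmetrically $(\psi_e^{\Delta})'(x_e-2\Delta-1)\le p_e$. By (1), the first step moves each arc flow by at most 2Δ. The total imbalance is O(kΔ), so there are O(k) augmentations.

After the first step, the prices certify that there is no negative residual cycle. Shortest path augmentations preserve this property, and the artificial arcs ensure that the paths exist. The phase therefore ends with an optimal flow.

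Each augmenting path consists of one production arc and a stretch of inventory arcs. During the first sweep, arc (t, t+1) can be crossed only backward while i ≤ t, and only forward afterward. During the second sweep the directions are exchanged. Its flow thus changes in at most four monotone runs. Its two residual costs change only when the flow reaches or leaves an endpoint of a piece, so they change O(1) times per phase.

To implement the phase, list the arcs from left to right, with the production arcs of node i between (i−1, i) and (i, i+1). Build a balanced binary tree on this list. For the segment below each tree node, store six costs:

- the cost of crossing the segment along its inventory arcs, in either direction;
- the cost of a cheapest path within the segment from node 0 to either end;
- the cost of a cheapest path within the segment from either end to node 0.

These values, and the production arcs attaining them, follow from those of the two children in O(1) time. A shortest path query or a change of one arc cost therefore takes O(log k) time.

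For each inventory arc, also keep the amounts by which its flow can rise or fall before a residual cost changes. Store the minima of these amounts in the tree, with lazy addition over ranges. An augmentation is then one range addition and one production arc update. Each inventory arc whose cost has changed is found in O(log k) time. A phase takes O(k log k) time in all, which gives:

**Property 4.** *If each inventory cost has at most four given pieces, the ladder problem can be solved in O(k log k log R) time, with O(k log R) slope evaluations on production arcs.*

## 4. Dynamic Lot Sizing with All Costs Convex in O(n log² n log U)

We now allow arbitrary convex costs on all arcs of the ladder.

```
algorithm convex-ladder;
begin
    let x be a feasible flow, and let Δ be the least power of two with Δ ≥ R;
    while Δ ≥ 1 do
    begin
        center the problem at x;
        truncate the domain of each inventory cost to [−2Δ, 2Δ];
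        coarsen the inventory costs on the multiples of Δ;
        solve the resulting problem by Property 4, and add its solution to x;
        Δ := Δ/2;
    end;
end;
```

Each iteration starts from the given cost functions and leaves the production costs uncoarsened. We claim that at the start of an iteration, the current flow is within 2Δ of the optimum on every inventory arc. This holds initially.

Suppose that it holds for some iteration, and let $x^*$ be the optimum of the centered problem. Truncation preserves $x^*$. Take optimal prices for the truncated problem. In Property 1, we then have $\varepsilon_e=0$ on production arcs, and by Property 2 we have $\varepsilon_e\le\Delta$ on inventory arcs.

Let z be the solution found in this iteration minus $x^*$. Suppose that $z_e>\Delta$ on some inventory arc. Extend this arc to a maximal stretch of consecutive inventory arcs with $z_e>\Delta$, running from node i to node j. The inventory arc entering i, if there is one, has $z_e\le\Delta$. By flow conservation, some production arc at i has $z_e>0$. In the same way, some production arc at j has $z_e<0$.

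These two production arcs and the stretch form a conforming cycle with $|z_e|>\varepsilon_e$ on every arc. This contradicts Property 1. The case $z_e<-\Delta$ is symmetric. Hence $|z_e|\le\Delta$ on all inventory arcs, which is the claim for the next iteration.

When Δ = 1, coarsening changes nothing, so the last iteration returns the optimum. There are O(log R) iterations, and each reads at most four slopes of each inventory cost. We obtain:

**Property 5.** *A ladder problem with k arcs, arbitrary convex costs and widths at most R can be solved in O(k log k log² R) time. It needs O(k log² R) slope evaluations on production arcs in total, and O(log R) on each inventory arc.*

Combining Properties 3 and 5, with k = m = 2n − 1 and R = 2m², proves our first theorem.

**Theorem 1.** *The single-item capacitated integer lot sizing problem with backorders and arbitrary convex costs $f_t$ and $h_t$ can be solved exactly in O(n log² n log U) time. Each $h_t$ is evaluated O(log U) times.*

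## 5. Tree Networks and Series-Parallel Networks

A series-parallel network can be viewed as a ladder whose arcs stand for smaller networks. Applying Property 5 recursively is too slow, because it loses a polylogarithmic factor at each of up to log m levels. We instead replace most of the smaller networks by approximations, and show that one pass halves the distance to the optimum.

By Property 3, we may assume that all widths are at most R = 2m². Let F ≥ 1 be an integer parameter with log F = O(log m), and put

$$L=1+\lfloor\log_2 m\rfloor,\qquad \delta=\frac1{8FL^2}.$$

These values stay fixed throughout the recursion.

### 5.1 The Algorithm

Let H be a subnetwork with at least two arcs. Descend from H into a larger part repeatedly, breaking ties arbitrarily, until a single arc remains. The parts left behind are the *limbs* of H. Each is a *series limb* or a *parallel limb*, according to the composition at which it was left. The final arc also counts as a parallel limb. Replacing each limb by an arc gives the *ladder of H*. Its inventory arcs are the series limbs, and its production arcs are the parallel limbs.

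The *members* of H are H itself and, recursively, the members of its limbs. There are fewer than 2|H| of them. A single arc has rank r = 0. Otherwise r(H) is one more than the largest rank of a limb. Every limb has at most |H|/2 arcs, so r(H) + 1 ≤ L.

A series limb K of H is *small* if |K| ≤ |H|/F. At most F − 1 series limbs are not small. We never call a parallel limb small.

Let S be the grid of the points $\pm\sigma_j$, where $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+1+\lfloor\delta\sigma_j\rfloor$. Rounding an integer z toward zero to S moves it by at most δ|z|. The grid has O(L/δ) points in [−mR, mR].

For a centered problem, we define a *sketch* $g_H$ of every member:

- For a single arc e, $g_e$ is the coarsening of $\varphi_e$ on S.
- Otherwise, let $W_H$ be the value function of the ladder of H when every limb K has cost $g_K$. Then $g_H$ is the coarsening of $W_H$ on S.

By induction, the domain of $g_H$ contains 0 and is contained in the domain of $V_H$.

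```
procedure Solve(H, s);
begin
    if H is a single arc then return s;
    let x be a feasible flow of value s;
    repeat 1 + ⌊log₂(mR)⌋ times
    begin
        center the problem at x, and compute the sketches of all members of H;
        x := x + Route(H, 0);
    end;
    return x;
end;

procedure Route(H, s);
begin
    if H is a single arc then return s;
    give each small limb K the cost V_K, and each other limb K the cost g_K;
    send s units through the ladder of H by convex-ladder,
        obtaining a flow value s_K for each limb K;
    return the union of Solve(K, s_K) over the small limbs
        and Route(K, s_K) over the other limbs;
end;
```

When *convex-ladder* asks for a slope $V_K'(a)$ with a in the domain, we call *Solve*(K, a). The slope is the cost of a shortest residual through path for the resulting flow. This cost is found in O(|K|) time, by adding over series compositions and minimizing over parallel ones.

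Every call *Route*(H, s) has s in the domain of $g_H$. For a single arc this makes s feasible. Otherwise s lies in the domain of $W_H$, and replacing $g_K$ by $V_K$ only enlarges domains. All the ladder problems are therefore feasible, and so is the returned flow.

### 5.2 The Error of the Sketches

We prove that *Solve* is correct by induction on the number of arcs, so we may assume that its calls on small limbs return optimal flows. Fix one iteration. Let $x^*$ be the optimum of the centered problem, and fix optimal potentials. For a subnetwork H, let $x^*_H$ be the value of the flow through H, and let $p_H$ be the potential of its sink minus that of its source.

We measure flows with a norm that follows the compositions. For a single arc, $\|z\|_e=|z_e|$. If H has parts A and B, then

$$\|z\|_H=\max\{\|z\|_A,\|z\|_B\}\ \text{ (series)},\qquad \|z\|_H=\|z\|_A+\|z\|_B\ \text{ (parallel)}.$$

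A unit through path has norm 1, and a unit cycle has norm 2. The absolute value of the flow through H is at most its norm.

Let $N_H$ be the same norm on the ladder of H, applied to vectors indexed by the limbs. It is monotone on nonnegative vectors, and $\|z\|_H=N_H\big((\|z\|_K)_K\big)$. The sum of $\|z\|_K$ over all parallel limbs is at most $\|z\|_H$. So is $\|z\|_K$ for any one series limb. Therefore

$$\sum_{K\text{ not small}}\|z\|_K\ \le\ F\,\|z\|_H. \tag{2}$$

Define the *error* of a function g attached to H as $\operatorname{dist}(x^*_H,I(g,p_H))$. Errors combine by the same rules as the norm. To see this, attach to the parts A and B functions with errors a and b, both with 0 in their domains.

- *Series.* Here $x^*_A=x^*_B=x^*_H$ and $p_H=p_A+p_B$. Write (1) for both functions with c = max{a, b}, and add. The sum of the functions has error at most max{a, b}.
- *Parallel.* Here $p_A=p_B=p_H$ and $x^*_H=x^*_A+x^*_B$. The interval $I(\cdot,p_H)$ of the combined function is the sum of the intervals of the two functions. Its error is at most a + b.

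In particular, every $V_K$ has error 0.

Let $\varepsilon_H$ be the error of $g_H$. We show by induction on the rank that

$$\varepsilon_H\le\big((1+\delta)^{r(H)+1}-1\big)\|x^*\|_H .$$

For a single arc this is Property 2. Otherwise put $\alpha=(1+\delta)^{r(H)}-1$. By the two rules and the induction hypothesis, $W_H$ has error at most $N_H\big((\varepsilon_K)_K\big)\le\alpha\|x^*\|_H$. So some $z\in I(W_H,p_H)$ lies within $\alpha\|x^*\|_H$ of $x^*_H$, and $|z|\le(1+\alpha)\|x^*\|_H$. By Property 2, coarsening adds at most δ|z| to the error. The total is at most $(\alpha+\delta(1+\alpha))\|x^*\|_H$, as required.

Since r(H) + 1 ≤ L and δL ≤ 1, it follows that

$$\varepsilon_H\le 2\delta L\,\|x^*\|_H. \tag{3}$$

### 5.3 Each Iteration Halves the Distance

Put β = 4δLF = 1/(2L). We show by induction on the rank that the flow z returned by *Route*(H, s) satisfies

$$\|z-x^*\|_H\ \le\ |s-x^*_H|+\beta\, r(H)\,\|x^*\|_H. \tag{4}$$

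This is immediate for a single arc. Otherwise, apply Property 1 in the ladder of H, to the flows $(s_K)$ and $(x^*_K)$ with the prices $(p_K)$. Small limbs carry $V_K$ and have error 0. By (2) and (3), the errors of the other limbs sum to at most $2\delta LF\|x^*\|_H$. This bounds the number of unit cycles in the difference of the two flows. Counting 1 for each path and 2 for each cycle, we get

$$N_H\big((|s_K-x^*_K|)_K\big)\ \le\ |s-x^*_H|+\beta\|x^*\|_H. \tag{5}$$

Next, every limb K satisfies

$$\|z-x^*\|_K\ \le\ |s_K-x^*_K|+\beta\,(r(H)-1)\,\|x^*\|_K. \tag{6}$$

If K is not small, this follows from the induction hypothesis. If K is small, then z is optimal for $P(K,s_K)$. Property 1 applies inside K with all $\varepsilon_e=0$. It shows that $z-x^*$ consists there of $|s_K-x^*_K|$ unit through paths and no cycles, which gives (6).

Applying $N_H$ to (6), and using the triangle inequality and (5), proves (4).

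In the call made by *Solve*, we have $s=x^*_H=0$ and β r(H) ≤ 1/2. Hence $\|z-x^*\|_H\le\frac12\|x^*\|_H$, so each iteration at least halves the distance from the current flow to the optimum. This distance is an integer and is initially at most mR. It is zero after $1+\lfloor\log_2(mR)\rfloor$ iterations, and *Solve* is correct.

### 5.4 Complexity Analysis

Each sketch has O(L/δ) = O(FL³) pieces. To compute $W_H$, we add the limbs one at a time in the order of composition. We keep the left end of the current domain, and a balanced search tree of the pieces in order of slope. The tree stores total lengths of subtrees and lazy slope offsets.

For a parallel limb, we add the left ends of the two domains and insert the pieces of the limb. For a series limb, we trim to the common domain, split at the breakpoints of the limb, and add its slopes over the resulting ranges. This takes O(L) time per piece and per limb. All the sketches of one iteration therefore take O(|H| F L⁴) time.

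The ladders solved by *Route* in one iteration have O(|H|) arcs in total, and widths at most mR. A slope of a sketch is found by binary search in O(L) time. By Property 5, these ladders take O(|H| L³) time, plus O(L) calls of *Solve* for each small limb reached.

*Route* does not descend into small limbs, so the small limbs it reaches are arc-disjoint. They are the same in every iteration, and each has at most |H|/F arcs. There are O(L) iterations. For a constant c, the running time of *Solve* thus satisfies

$$T(H)\ \le\ c\,|H|\,FL^5+cL^2\sum_{K}T(K), \tag{7}$$

where the sum is over these small limbs.

Consider first a tree network, and root the tree. The subnetwork for a node v is a parallel composition. It consists of the production arc of v and, for each child u, the subnetwork for u in series with the inventory arc (u, v). Every series composition has a single arc as a part, so every series limb is a single arc. Take F = 1. Then T(K) = O(1) in (7), and T(G) = O(mL⁵). Property 3 now gives:

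**Theorem 2.** *The integer convex cost flow problem in a tree network with n nodes, and in particular laminar convex resource allocation with n variables, can be solved exactly in O(n log⁴ n log U) time.*

For a general series-parallel network, let t(k) be the largest running time per arc over subnetworks with at most k arcs, with t(k) = 0 for k < 1. By (7),

$$t(k)\le cFL^5+cL^2\,t(k/F).$$

For F ≥ 2, this gives $t(m)\le FL^5(cL^2)^{O(1+\log m/\log F)}$. Choosing $F=2^{\lceil\sqrt{\log m\log\log m}\rceil}$ and applying Property 3 proves:

**Theorem 3.** *The integer convex cost flow problem in a two-terminal series-parallel network with m arcs, a given decomposition, arbitrary integer node demands and widths at most U, where U ≥ m, can be solved exactly in $m\,2^{O(\sqrt{\log m\log\log m})}\log U$ time.*

The theorems also apply to fractional quantities with continuous convex costs, keeping the bounds and demands integral. For 0 < ε ≤ 1, measure flow in units of $\eta=1/\lceil m/\varepsilon\rceil$. By the proximity theorem of Hochbaum and Shanthikumar [1990], an optimal flow in multiples of η is within mη, on every arc, of some optimal fractional flow. The same time bounds, with U/ε in place of U, therefore give a flow within ε of an optimal one.

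We do not know whether the overhead in Theorem 3 can be made polylogarithmic. Our results also do not cover several products sharing a production capacity, since those networks are in general not series-parallel.

## References

Ahuja, R.K., and D.S. Hochbaum. 2008. Solving linear cost dynamic lot-sizing problems in O(n log n) time. *Operations Research* **56**, 255-261.

Ahuja, R.K., T.L. Magnanti, and J.B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Booth, H., and R.E. Tarjan. 1993. Finding the minimum-cost maximum flow in a series-parallel network. *Journal of Algorithms* **15**, 416-446.

Bourke, C., R. Tewari, and N.V. Vinodchandran. 2009. Directed planar reachability is in unambiguous log-space. *ACM Transactions on Computation Theory* **1**, Article 4.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

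Halman, N., D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. 2009. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* **34**, 674-685.

Hochbaum, D.S. 1994. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* **19**, 390-409.

Hochbaum, D.S., and J.G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* **37**, 843-862.

Kolmogorov, V., T. Pock, and M. Rolínek. 2016. Total variation on a tree. *SIAM Journal on Imaging Sciences* **9**, 605-636.

Lu, C., and D.S. Hochbaum. 2022. A unified approach for a 1D generalized total variation problem. *Mathematical Programming* **194**, 415-442.

Minoux, M. 1986. Solving integer minimum cost flows with separable convex cost objective polynomially. *Mathematical Programming Study* **26**, 237-239.

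Moriguchi, S., A. Shioura, and N. Tsuchimura. 2011. M-convex function minimization by continuous relaxation approach: Proximity theorem and algorithm. *SIAM Journal on Optimization* **21**, 633-668.

Munro, J.I., and M.S. Paterson. 1980. Selection and sorting with limited storage. *Theoretical Computer Science* **12**, 315-323.

Oki, T., and S. Sakaue. 2023. Faster discrete convex function minimization with predictions: The M-convex case. *Advances in Neural Information Processing Systems* **36**.

Orlin, J.B., and B. Vaidyanathan. 2013. Fast algorithms for convex cost flow problems on circles, lines, and trees. *Networks* **62**, 288-296.

Sleator, D.D., and R.E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* **26**, 362-391.

Tseng, P., and Z.-Q. Luo. 1996. On computing the nested sums and infimal convolutions of convex piecewise-linear functions. *Journal of Algorithms* **21**, 240-266.

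Vidal, T., D. Gribel, and P. Jaillet. 2019. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization* **1**, 71-90.
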